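\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Conditioning on Small Sets: Learning Ferromagnetic Boltzmann Machines with Arbitrary Fields and Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to learn a ferromagnetic Boltzmann machine from samples of its $p$ visible units. For restricted Boltzmann machines with external fields of arbitrary sign, the known nearly quadratic time algorithm has a sample bound that is doubly exponential in the weight bound $\lambda$. Goel (2019) asked whether this dependence can be made singly exponential. We show that it can. A greedy algorithm recovers every Markov blanket in time $\tilde O(p^2)$ from $\alpha^{-4}e^{O(\lambda d^2\log 2d)}\log p$ samples, where $d$ is the blanket size and $\alpha$ the smallest weight. We then turn to deep networks, whose blankets may contain every visible unit. Suppose that the fields are nonnegative, and bounded away from zero on the visible units. Then the visible distribution can be learned to Kullback--Leibler error $\varepsilon p$ from $O(\log p)$ samples in time $O(p^2\log p)$, with no restriction on depth, degrees, weights or the number of hidden units. For fields of arbitrary sign, the same holds outside a small set of values of a common bias. Both results extend to totally positive binary distributions.
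\end{abstract}

\section{Introduction}

Boltzmann machines are Ising models in which only some of the spins are observed. The hidden spins allow pairwise interactions to express dependence of high order among the visible ones. Restricted Boltzmann machines, or RBMs, have a single hidden layer, and they are the building block of deeper models.

Provable methods for learning these models fall into three groups. The first treats the visible distribution as a general Markov random field \cite{HKM,KM}, or approximates its conditional laws by polynomials \cite{GKK}. These methods allow weights of either sign, but the exponent of $p$ in their running time grows with the degree or the norm of the hidden units. Some such growth is necessary if sparse parities with noise are hard to learn \cite{BKM}. The second group recovers the hidden graph when it is locally a tree and correlations decay \cite{AV}. The third group assumes that the model is \emph{ferromagnetic}, meaning that all weights are nonnegative. Bresler, Koehler and Moitra \cite{BKM} learned ferromagnetic RBMs of bounded degree in nearly quadratic time, provided that all external fields have the same sign. Goel \cite{Goel} removed the condition on the fields.

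The work on ferromagnetic models left two questions open. The first concerns the price of arbitrary fields. The sample bound of \cite{BKM} is singly exponential in the bound $\lambda$ on the total weight at a unit. Its proof uses a submodularity property that fails when the fields have mixed signs, and the bound of \cite{Goel} is doubly exponential in $\lambda$. Closing this gap is the main open problem stated in \cite{Goel}. The second question, posed in \cite{BKM}, is whether there are provable algorithms for \emph{deep} ferromagnetic networks. Both papers need every visible unit to have a small Markov blanket. With two hidden layers, the hidden units can form one connected set, and then every blanket contains all the other visible units.

In this paper we settle the first question. Our algorithm runs in nearly quadratic time, and for a given blanket size the exponent in its sample bound is linear in $\lambda$. For the second question, we give a nearly quadratic time algorithm that learns the visible distribution to within any fixed log-loss per coordinate. It works for every ferromagnetic network that satisfies a regularity condition on the number of active visible units. This condition holds whenever the fields are nonnegative and the visible fields are bounded away from zero. We know of no earlier guarantee of this kind that leaves the hidden part of the network unrestricted. Our answer to the second question is partial, since the condition can fail when several phases coexist.

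Section~\ref{sec:prelim} reviews total positivity and the existing greedy algorithms. Section~\ref{sec:algo} describes our algorithms, and Section~\ref{sec:analysis} states their guarantees. Section~\ref{sec:disc} lists what remains open. The main proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background}

A Boltzmann machine has visible units $V=\{1,\dots,p\}$, with $p\ge2$, and a finite set of hidden units. Each unit $i$ has a spin $\sigma_i\in\{-1,1\}$, and
\[
\Pr(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i\Big).
\]
The machine is ferromagnetic if all $J_{ij}\ge0$. It is an RBM if every nonzero weight joins a visible unit to a hidden one. We observe $n$ independent copies of $X\in\{0,1\}^V$, where $X_v=(1+\sigma_v)/2$, and we write $P$ for the law of $X$.

We write $|x|$ for the number of ones in $x$. The all-zero and all-one vectors are $\zero$ and $\one$, and $e_v$ is the $v$th unit vector. Logarithms are natural, $H$ denotes entropy, and ``increasing'' means nondecreasing in every coordinate.

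\begin{definition}
A strictly positive distribution $P$ on a binary cube is totally positive if $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$ for all $x,y$. Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.
\end{definition}

This property is also called $\mathrm{MTP}_2$ or the FKG lattice condition; see \cite{LUZ} for its role in statistics. It holds if and only if all mixed second differences of $\log P$ are nonnegative. We use two classical facts about a totally positive law.
\begin{itemize}
\item[(F1)] Its marginals, and its conditional laws given the values of some coordinates, are totally positive \cite{KR}.
\item[(F2)] $\Cov(f,g)\ge0$ for all increasing functions $f$ and $g$ \cite{FKG}.
\end{itemize}
By (F1), the visible law of a ferromagnetic Boltzmann machine is totally positive, whatever its fields. We also use two consequences, valid for increasing $f,g$ and every set $S$ of coordinates.
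\begin{itemize}
\item[(F3)] $\E[f\mid X_S=x]$ is increasing in $x$.
\item[(F4)] $0\le\E\Cov(f,g\mid X_S)\le\Cov(f,g)$.
\end{itemize}
For (F3), apply (F2) to $f$ and $X_w$ conditionally on $X_{S\setminus w}$. For (F4), use the law of total covariance, whose other term is nonnegative by (F3) and (F2).

\subsection{Existing Greedy Algorithms}

Following Bresler \cite{Bresler}, both earlier algorithms find the blanket of a unit $u$ by growing a conditioning set $S$ and then pruning it. Their sample bounds are exponential in the final size of $S$.

The algorithm of \cite{BKM} adds the unit that most increases $\E[X_u\mid X_S=\one]$. For nonnegative fields, the GHS inequality \cite{GHS} makes this function of $S$ submodular. The greedy steps therefore converge geometrically, and $S$ stays small.

The algorithm of \cite{Goel} adds the unit $w$ that maximizes $\E\Cov(X_u,X_w\mid X_S)$. Each step reveals some information about $X_u$, and this bounds the number of steps. The guaranteed gain is exponentially small in $\lambda$. When nonzero weights are at least $\alpha$, the resulting bound is $|S|\le32\alpha^{-4}e^{24\lambda}$, which is the source of the second exponential.

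\section{The Algorithms}\label{sec:algo}

Our first algorithm combines the conditioning event of \cite{BKM} with the covariance score of \cite{Goel}. For a fixed unit $u$, put
\[
c_S(w)=\Cov(X_u,X_w\mid X_S=\one),\qquad w\notin S\cup\{u\}.
\]
Throughout, a hat denotes the same quantity under the empirical distribution. An empirical covariance given an event that never occurs is zero, and so is a maximum over an empty set.

\begin{algo}[Blanket recovery]\label{alg:one}
The input is the sample, a unit $u$ and a threshold $\theta$.
\begin{enumerate}
\item Set $S=\emptyset$.
\item While $\max_{w\notin S\cup\{u\}}\hat c_S(w)\ge3\theta$, add a maximizer to $S$.
\item Return $\{v\in S:\hat c_{S\setminus v}(v)\ge3\theta\}$.
\end{enumerate}
\end{algo}

The key observation concerns the wrong choices. Let $N$ be the unknown blanket of $u$, with $|N|\le d$. Suppose that a unit $w\notin N$ scores about as well as the best member of $N$. We show that $w$ must then depend strongly on the remaining members of $N$: switching them from all zeros to all ones raises the probability of $X_w=1$ by at least $1/(2d)$. This bound does not involve $\lambda$. Conditioning on $X_w=1$ therefore raises the log-odds of these two configurations by at least $1/(2d)$. The log-odds are confined to an interval of length $4\lambda d$, so there are at most $8\lambda d^2$ wrong choices. Thus we measure progress on the blanket, although the algorithm only looks at $u$.

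Our second algorithm is for deep networks. It fits a Bayesian network in the fixed order $1,\dots,p$, and it selects parents by the rule of \cite{Goel}. For a fixed unit $v$, put
\[
\bar c_S(w)=\E\Cov(X_v,X_w\mid X_S).
\]

\begin{algo}[Density estimation]\label{alg:two}
The input is the sample, a threshold $\beta$ and a smoothing level $\eta$.
\begin{enumerate}
\item For each $v$, start from $S_v=\emptyset$. While some $w<v$ outside $S_v$ has $\hat{\bar c}_{S_v}(w)\ge2\beta$, add such a $w$ to $S_v$.
\item Let $\hat\pi_v(x)$ be the empirical frequency of $X_v=1$ given $X_{S_v}=x$, or $1/2$ if $x$ does not occur. Put $q_v=\eta+(1-2\eta)\hat\pi_v$.
\item Return $Q(x)=\prod_v q_v(x_{S_v})^{x_v}\{1-q_v(x_{S_v})\}^{1-x_v}$.
\end{enumerate}
\end{algo}

The distribution $Q$ can be evaluated and sampled directly. What is new here is the analysis. In a deep network no small set separates $v$ from its predecessors, and many weak dependencies could add up to a strong one. Our second observation is that, for a totally positive law, they can do so only if the \emph{sum} of the covariances is large. This is a version of Friedgut's junta theorem \cite{Friedgut}. We prove it by the method that Graham and Grimmett \cite{GG} used to transfer the influence inequalities of \cite{KKL,BKKKL} to monotonic measures. Related junta theorems for rapidly mixing measures appear in \cite{KLMM}. We make no mixing assumption.

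\section{Algorithm Analysis}\label{sec:analysis}

\subsection{Exact Recovery with Arbitrary Fields}

For Algorithm~\ref{alg:one} we need two assumptions besides total positivity. The first says that no coordinate is nearly determined by the others.

\begin{assumption}[Bounded odds]\label{as:odds}
There is $\lambda\ge1$ such that, for all $v$ and $x$,
\[
\left|\log\frac{P(X_v=1\mid X_{V\setminus v}=x)}{P(X_v=0\mid X_{V\setminus v}=x)}\right|\le2\lambda .
\]
\end{assumption}

The second says that blankets are small and that each of their members matters. It asks for a signal at only one configuration.

\begin{assumption}[Small blankets]\label{as:blanket}
There are $d\ge1$ and $\tau\in(0,1]$ with the following property. Each $u$ has a set $N(u)\subset V\setminus u$ of size at most $d$ such that $P(X_u=1\mid X_{V\setminus u})=f_u(X_{N(u)})$, and $f_u(\one)-f_u(\one-e_v)\ge\tau$ for all $v\in N(u)$.
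\end{assumption}

\begin{theorem}\label{thm:one}
Let $P$ be totally positive and satisfy Assumptions~\ref{as:odds} and~\ref{as:blanket}. Put $\theta=\tau e^{-3\lambda(d+1)}/(4d)$. There is an absolute constant $C$ such that, if
\[
n\ge\tau^{-2}\exp\{C\lambda d^2\log(2d)\}\log(p/\delta),
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg:one} returns $N(u)$ for every $u$. On this event its conditioning sets have size at most $d+8\lambda d^2$, and the total running time is $O(\lambda d^2np^2)$.
\end{theorem}

The theorem is proved in Appendix A. It covers the class studied in \cite{Goel}. An RBM is \emph{$(\alpha,\lambda)$-locally consistent} if the weights at each hidden unit share a sign, all nonzero weights have magnitude at least $\alpha$, and $\sum_j|J_{ij}|+|h_i|\le\lambda$ at every unit $i$. The \emph{two-hop neighbours} of a visible unit are the other visible units that share a hidden neighbour with it.

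\begin{corollary}\label{cor:rbm}
Consider an $(\alpha,\lambda)$-locally consistent RBM with $\lambda\ge1$, in which every visible unit has at most $d$ two-hop neighbours. With probability at least $1-\delta$, Algorithm~\ref{alg:one} recovers all two-hop neighbourhoods from
\[
n=\alpha^{-4}\exp\{O(\lambda d^2\log 2d)\}\log(p/\delta)
\]
samples, in time $O(\lambda d^2np^2)$.
\end{corollary}

One may always take $d\le(\lambda/\alpha)^2$, so the bound is singly exponential in $\lambda$ even without a separate degree bound. This answers the question of \cite{Goel}.

For fixed $\alpha$ and $d$, the growth $e^{\Theta(\lambda)}$ is optimal. To see this, let $\lambda\ge3\alpha$, and join each of two visible units $v,w$ to its own hidden unit with weight $\alpha$. Give a third visible unit $u$ the field $\lambda-\alpha$. Join it with weight $\alpha$ to one of the two hidden units, and give that unit the field $-\alpha$. All other fields are zero. The two choices yield the same visible law given $X_u=1$, and $P(X_u=0)\le e^{-2\lambda+4\alpha}$. Distinguishing them therefore takes $\Omega(e^{2\lambda-4\alpha})$ samples.

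\subsection{Networks of Arbitrary Depth}

We now drop Assumptions~\ref{as:odds} and~\ref{as:blanket}. For $s\in\mathbb R$, let $P^s(x)\propto P(x)e^{s|x|}$. In a Boltzmann machine, this adds $s/2$ to every visible field. A superscript $s$ on an expectation or covariance refers to $P^s$.

\begin{definition}
The law $P$ is $(\gamma,\chi)$-regular if, for some $s\in\mathbb R$,
\[
\big|\E^s|X|-\E|X|\big|\le\gamma p\qquad\text{and}\qquad\Var^s|X|\le\chi p .
\]
\end{definition}

In particular, $P$ is $(0,\chi)$-regular if $\Var|X|\le\chi p$. The algorithm does not need to know $s$ or $\gamma$.

\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1)$ and $\chi\ge1$, there are parameters $\beta,\eta$ and a constant $C_{\varepsilon,\chi}=\exp\exp\{O(\chi/\varepsilon^6)\}$ with the following property. Let $P$ be totally positive and $(\gamma,\chi)$-regular, and let $n\ge C_{\varepsilon,\chi}\log(p/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:two} runs in time $C_{\varepsilon,\chi}np^2$ and returns a Bayesian network $Q$ of in-degree $\exp\{O(\chi/\varepsilon^6)\}$ such that
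\[
\KL(P\,\|\,Q)\le(\varepsilon+3\sqrt\gamma)\,p .
\]
\end{theorem}

The proof, which gives explicit values of $\beta$ and $\eta$, is in Appendix B.

\subsection{On the Regularity Condition and the Loss}

Regularity can be verified without any knowledge of the architecture. Write $m(s)=\E^s|X|$. This function increases from $0$ to $p$, and $m'(s)=\Var^s|X|$.

\begin{proposition}\label{prop:regular}
Let $P$ be the visible law of any ferromagnetic Boltzmann machine.
\begin{enumerate}
\item[(i)] If all fields are nonnegative and all visible fields are at least $h_0>0$, then $P$ is $(0,1/(2h_0))$-regular.
\item[(ii)] For arbitrary fields, the set of $t\in\mathbb R$ for which $P^t$ is not $(0,\chi)$-regular has Lebesgue measure at most $1/\chi$.
\item[(iii)] If $|m(t)-m(0)|\le\gamma p$ for some $t\ne0$, then $P$ is $(\gamma,\gamma/|t|)$-regular.
\end{enumerate}
\end{proposition}

\begin{proof}
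The GHS inequality \cite{GHS} states that all third joint cumulants of the spins are nonpositive when the weights and fields are nonnegative. In case (i), $m$ is therefore concave on $[-2h_0,\infty)$, and
\[
m'(0)\le\frac{m(0)-m(-2h_0)}{2h_0}\le\frac p{2h_0}.
\]
Part (ii) follows from $\int m'=p$ and Markov's inequality. Part (iii) follows from the mean value theorem and the monotonicity of $m$.
\end{proof}

By (i) and (ii), Theorem~\ref{thm:two} applies at every temperature, with constants that do not depend on the degrees, the weights or the hidden units. By (iii), it also applies at critical points where $\Var|X|/p$ is unbounded, provided that $m(t)/p$ is continuous at zero from one side, uniformly in $p$.

For totally positive laws, the error cannot be reduced from $\varepsilon p$ to a constant with polynomially many samples. Nor can the dependence on $1/\varepsilon$ be polynomial. Both statements follow from the next result, which is proved in Appendix C.

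\begin{proposition}\label{prop:lower}
Let $k$ divide $p$, and let $n\le e^{k/2}/4$. For every estimator $Q$ based on $n$ samples, there is a totally positive, $(0,3)$-regular law $P$ with $\E\KL(P\,\|\,Q)\ge p/(512k^3)$.
\end{proposition}

\section{Discussion}\label{sec:disc}

Ferromagnetic RBMs can be learned in nearly quadratic time with a singly exponential sample bound, whatever the signs of their fields. For fields of one sign, the bound of \cite{BKM} still has a better dependence on $d$, and we do not know whether our factor $d^2\log 2d$ can be reduced to $d$.

For deep networks, two questions remain. Theorem~\ref{thm:two} gives no useful bound when $m(t)/p$ jumps on both sides of zero and $\Var|X|$ is large, as in the ordered phase of a network without fields. Also, we have not shown that the laws in Proposition~\ref{prop:lower} arise from small Boltzmann machines. Learning ferromagnetic networks of polynomial size in total variation may therefore still be possible.

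\appendix

\section*{Appendix A. Proof of Theorem~\ref{thm:one}}

Lemma~\ref{lem:poincare} bounds the fluctuations of an increasing function by its covariances with the coordinates. Lemma~\ref{lem:signal} shows that the algorithm cannot stop too early, and Lemma~\ref{lem:potential} shows that it stops soon. We then account for sampling error.

The first lemma is an elementary relative of the variance inequalities for monotonic measures in \cite{GG,DRT}.

\begin{lemma}\label{lem:poincare}
Let $X_M$ have a totally positive law, and let $f,g$ be increasing functions of $X_M$. Then
\begin{align}
\E|f-\E f|&\le2\sum_{v\in M}\Cov(f,X_v),\label{eq:l1}\\
\Cov(f,g)&\le\{g(\one)-g(\zero)\}\sum_{v\in M}\Cov(f,X_v).\label{eq:range}
\end{align}
\end{lemma}

\begin{proof}
Reveal the coordinates in a fixed order. Let $\mathcal F_v$ be generated by the coordinates before $v$, and put $p_v=\E[X_v\mid\mathcal F_v]$. Since $X_v$ is binary, revealing it changes the conditional mean of $f$ by
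\[
\frac{\Cov(f,X_v\mid\mathcal F_v)}{p_v(1-p_v)}\,(X_v-p_v).
\]
The covariance is nonnegative, and $\E[\,|X_v-p_v|\mid\mathcal F_v]=2p_v(1-p_v)$. The expected absolute change is thus $2\E\Cov(f,X_v\mid\mathcal F_v)$, which is at most $2\Cov(f,X_v)$ by (F4). Summing over $v$ gives \eqref{eq:l1}.

Next, put $a=\{g(\zero)+g(\one)\}/2$. Then $\Cov(f,g)=\E[(f-\E f)(g-a)]$ and $|g-a|\le\{g(\one)-g(\zero)\}/2$. Together with \eqref{eq:l1}, this gives \eqref{eq:range}.
\end{proof}

Fix $u$ and write $N=N(u)$. For $S\subset V\setminus u$, let $M=N\setminus S$, and let $\mu_S$ be the law of $X_M$ given $X_S=\one$. This law is totally positive by (F1). Let $f$ be the function of $X_M$ obtained from $f_u$ by setting the coordinates in $N\cap S$ to one. It is increasing by (F3). By Assumption~\ref{as:blanket},
\begin{equation}\label{eq:replace}
c_S(w)=\Cov\big(f(X_M),X_w\mid X_S=\one\big)\qquad\text{for all }w\notin S\cup\{u\}.
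\end{equation}

Averaging in Assumption~\ref{as:odds} shows that the odds of a coordinate, given \emph{any} set of other coordinates, lie in $[e^{-2\lambda},e^{2\lambda}]$. Each of its two values therefore has conditional probability at least $1/(1+e^{2\lambda})\ge e^{-3\lambda}$.

\begin{lemma}\label{lem:signal}
If $N\subset S$, then $c_S(w)=0$ for all $w$. Otherwise, $c_S(v)\ge4\theta$ for some $v\in N\setminus S$.
\end{lemma}

\begin{proof}
If $N\subset S$, then $f$ is constant, and \eqref{eq:replace} gives the first claim. Otherwise fix $v_0\in M$, and take expectations under $\mu_S$. By monotonicity and Assumption~\ref{as:blanket}, $f(x)\le f(\one)-\tau$ whenever $x_{v_0}=0$. Hence $f(\one)-\E f\ge\tau e^{-3\lambda}$, and
\[
\E|f-\E f|=2\E(f-\E f)_+\ge2\mu_S(\one)\{f(\one)-\E f\}\ge2\tau e^{-3\lambda(d+1)}.
\]
By \eqref{eq:l1} and \eqref{eq:replace}, $\sum_{v\in M}c_S(v)\ge\tau e^{-3\lambda(d+1)}=4d\theta$. The sum has at most $d$ terms.
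\end{proof}

Let $w_1,\dots,w_t$ be distinct units other than $u$, and put $S_j=\{w_1,\dots,w_j\}$. Call the sequence \emph{admissible} if, for every $j$,
\[
c_{S_{j-1}}(w_j)>0\qquad\text{and}\qquad c_{S_{j-1}}(w_j)\ge\tfrac12\max_w c_{S_{j-1}}(w).
\]

\begin{lemma}\label{lem:potential}
Every admissible sequence satisfies
\[
t\le K:=d+8\lambda d^2\qquad\text{and}\qquad P(X_{S_t}=\one)\ge\rho:=e^{-7\lambda d}(2d)^{-8\lambda d^2}.
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi(S)=\log\frac{\mu_S(\one)}{\mu_S(\zero)}-2\lambda|N\setminus S|,
\]
with $\Phi(S)=0$ when $N\subset S$. Changing one coordinate changes $\log\mu_S$ by at most $2\lambda$. Hence $-4\lambda d\le\Phi(S)\le0$. Consider a step of the sequence that adds $w$ to $S$. Since $c_S(w)>0$, the set $M$ is nonempty.

Suppose first that $w\in N$. The ratio $\mu_S(\one)/\mu_S(\zero)$ is replaced by $\mu_S(\one)/\mu_S(e_w)$, and $|M|$ falls by one. Thus
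\[
\Phi(S\cup w)-\Phi(S)=\log\frac{\mu_S(\zero)}{\mu_S(e_w)}+2\lambda\ge0 .
\]
There are at most $d$ steps of this kind, and each has $P(X_w=1\mid X_S=\one)\ge e^{-3\lambda}$.

Now suppose that $w\notin N$. Put $g(x)=P(X_w=1\mid X_S=\one,X_M=x)$, which is increasing by (F3). By \eqref{eq:replace}, \eqref{eq:range} and admissibility,
\[
c_S(w)=\Cov_{\mu_S}(f,g)\le\{g(\one)-g(\zero)\}\sum_{v\in M}c_S(v)\le\{g(\one)-g(\zero)\}\,2d\,c_S(w).
\]
Dividing by $c_S(w)$ gives
\begin{equation}\label{eq:gap}
g(\one)-g(\zero)\ge\frac1{2d}.
\end{equation}
By Bayes' rule, $\mu_{S\cup w}$ is proportional to $g\mu_S$. So $\Phi$ increases by
\[
r=\log\frac{g(\one)}{g(\zero)}\ge\frac{g(\one)-g(\zero)}{g(\one)}\ge\frac1{2d}.
\]
The same number $r$ controls the probability of the step, because \eqref{eq:gap} gives
\[
P(X_w=1\mid X_S=\one)\ge g(\zero)=g(\one)e^{-r}\ge\frac{e^{-r}}{2d}.
\]

Since $\Phi$ never decreases, the values of $r$ over all steps of the second kind sum to at most $4\lambda d$. There are therefore at most $8\lambda d^2$ such steps. Multiplying the conditional probabilities of all the steps gives
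\[
P(X_{S_t}=\one)\ge e^{-3\lambda d}\,e^{-4\lambda d}\,(2d)^{-8\lambda d^2}=\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\mathcal E$ be the event that
\[
|\hat P(X_A=\one)-P(X_A=\one)|\le\rho\theta/6\qquad\text{for all }A\subset V\text{ with }|A|\le K+2 .
\]
By Hoeffding's inequality and a union bound, $\mathcal E$ has probability at least $1-\delta$ when
\[
n\ge18(\rho\theta)^{-2}\log\{2(p+1)^{K+2}/\delta\}.
\]
The sample size in the theorem meets this requirement for a large enough $C$. We work on $\mathcal E$.

Suppose that $|S|\le K$ and $b:=P(X_S=\one)\ge\rho$. Each of the three conditional moments in $c_S(w)$ is a ratio $a/b$ of probabilities covered by $\mathcal E$. We have $\hat b>0$ and
\[
\Big|\frac{\hat a}{\hat b}-\frac ab\Big|\le\frac{|\hat a-a|+(\hat a/\hat b)|\hat b-b|}{b}\le\frac\theta3 .
\]
It follows that $|\hat c_S(w)-c_S(w)|\le\theta$ for all $w$.

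We show by induction that the algorithm selects an admissible sequence. If the sequence so far is admissible, then Lemma~\ref{lem:potential} shows that the preceding estimate applies to the current set $S$. A newly selected $w$ thus has $c_S(w)\ge2\theta$ and $c_S(w)\ge\max_{w'}c_S(w')-2\theta$. Adding these two inequalities shows that the longer sequence is admissible.

Hence the loop ends after at most $K$ additions. At that point all $c_S(w)$ are less than $4\theta$, so $N\subset S$ by Lemma~\ref{lem:signal}. The estimate also applies to $S\setminus v$ for each $v\in S$. By Lemma~\ref{lem:signal}, $c_{S\setminus v}(v)$ is zero if $v\notin N$, and is at least $4\theta$ if $v\in N$. The final step therefore returns $N$. Each iteration takes time $O(np)$, and there are $p$ choices of $u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rbm}]
Reversing the spin of each hidden unit with negative weights makes the RBM ferromagnetic and leaves $P$ unchanged. Given all other units, the log-odds of a visible unit lie in $[-2\lambda,2\lambda]$. Averaging over the hidden units gives Assumption~\ref{as:odds}.

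Given the other visible units, the log-odds of $X_u=1$ are
\[
2h_u+\sum_{j\text{ hidden}}\{\log\cosh(a_j+J_{uj})-\log\cosh(a_j-J_{uj})\},\qquad a_j=h_j+\sum_{w\in V\setminus u}J_{wj}\sigma_w .
\]
They depend only on the two-hop neighbours of $u$. Let $v$ share the hidden neighbour $j$ with $u$, and change $\sigma_v$ from $-1$ to $1$. No term of the sum decreases. With $b=a_j-J_{vj}\sigma_v$, the $j$th term increases by
\[
\int_{-J_{uj}}^{J_{uj}}\int_{-J_{vj}}^{J_{vj}}\frac{ds\,dt}{\cosh^2(b+s+t)}\ge4\alpha^2e^{-2\lambda},
\]
since $|b+s+t|\le\lambda$. The logistic function has derivative at least $e^{-2\lambda}/4$ on $[-2\lambda,2\lambda]$. Assumption~\ref{as:blanket} therefore holds with $\tau=\alpha^2e^{-4\lambda}$, and Theorem~\ref{thm:one} applies.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm:two}}

Lemma~\ref{lem:junta} is the junta theorem, which we apply under $P^s$. Lemma~\ref{lem:transfer} carries its conclusion back to $P$. Lemma~\ref{lem:structure} combines the two to show that small parent sets exist. We then show that the greedy choice does almost as well.

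We use the hypercontractive inequality in the following form \cite{OD}. If $g$ is a bounded function of countably many independent fair bits, with Walsh coefficients $\hat g(T)$, then
\begin{equation}\label{eq:hyper}
\sum_T3^{-|T|}\hat g(T)^2\le\big(\E|g|^{4/3}\big)^{3/2}.
\end{equation}
The countable case follows from the finite one by martingale convergence.

\begin{lemma}\label{lem:junta}
Let $(Y_w)_{w\in R}$ have a totally positive law. Suppose that the probability of $Y_w=1$ given the other coordinates always lies in $[\eta,1-\eta]$, where $0<\eta\le1/2$. Let $F$ be an increasing function of $Y$ with values in $[0,1]$. For $b>0$, put
\[
b_w=\Cov(F,Y_w),\qquad B=\sum_{w\in R}b_w,\qquad I=\{w\in R:b_w>b\}.
\]
Then, for every integer $L\ge1$,
\[
\E\Var(F\mid Y_I)\le\frac B\eta\Big(\frac1L+3^L\sqrt{b/\eta}\Big).
\]
\end{lemma}

\begin{proof}
Order $R$ so that $I$ comes first. Let $p_w$ be the probability of $Y_w=1$ given the earlier coordinates. It lies in $[\eta,1-\eta]$, and it is an increasing function of those coordinates by (F3). Generate $Y$ from independent uniform variables $U_w$ by setting $Y_w=1$ exactly when $U_w>1-p_w$. We regard $F$ as a function of $U$. Because $I$ comes first, $\E[F\mid U_I]=\E[F\mid Y_I]$.

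Let $D_w$ be the change in $F$ when $Y_w$ is forced to be $1$ instead of $0$, with all other uniform variables fixed. Forcing $Y_w$ upwards can only raise the later coordinates, so $0\le D_w\le1$. Also, $D_w$ does not depend on $U_w$. By (F4),
\[
\E D_w=\E\,\frac{\Cov(F,Y_w\mid\text{earlier coordinates})}{p_w(1-p_w)}\le\frac{2b_w}\eta .
\]

Expand each $U_w$ in binary, and index the digits by $i=(w,l)$ with $l\ge1$. Let $\partial_iF$ be the change in $F$ when digit $i$ is set to $1$ instead of $0$. Fix all the uniform variables other than $U_w$. Then $\partial_iF$ is either $0$ or $D_w$. It can be nonzero only if $U_w$, with its $l$th digit set to zero, lies in a given interval of length $2^{-l}$. This modified variable has density at most $2$. Consequently,
\[
a_i:=\E|\partial_iF|\le2^{1-l}\,\E D_w\le2^{2-l}b_w/\eta .
\]
It follows that $\sum_ia_i\le4B/\eta$. Call a digit $(w,l)$ \emph{outer} if $w\notin I$. Every outer digit has $a_i\le2b/\eta$.

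The quantity $\E\Var(F\mid Y_I)$ is the sum of $\hat F(T)^2$ over the sets $T$ that contain an outer digit. Since $|\partial_iF|\le1$, the sets of size greater than $L$ contribute at most
\[
\frac1L\sum_T|T|\hat F(T)^2=\frac1{4L}\sum_i\E(\partial_iF)^2\le\frac B{\eta L}.
\]
Applying \eqref{eq:hyper} to $\partial_iF/2$ gives $\sum_{T\ni i}3^{1-|T|}\hat F(T)^2\le a_i^{3/2}/4$. The remaining sets therefore contribute at most
\[
\frac{3^{L-1}}4\sum_{i\text{ outer}}a_i^{3/2}\le3^{L-1}\frac B\eta\sqrt{2b/\eta}\le3^L\frac B\eta\sqrt{b/\eta}.\qedhere
\]
\end{proof}

We now fix the parameters:
\begin{equation}\label{eq:params}
\eta=\Big(\frac\varepsilon{10}\Big)^2,\qquad L=\Big\lceil\frac{2\chi}{\eta^3}\Big\rceil,\qquad b=\frac\eta{9^LL^2},\qquad\beta=\frac{\eta b}{6\chi}.
\end{equation}
The conditional probabilities of $X$ may be close to zero or one. For the analysis only, we therefore let $Y$ be obtained from $X$ by flipping each coordinate independently with probability $\eta$. We use $P$ and $P^s$ also for the resulting joint laws of $(X,Y)$. Both are totally positive, since $\eta\le1/2$. The second is the first reweighted by $e^{s|X|}$.

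The next lemma uses a standard device: two ordered random variables with close means are close in $L^1$. Fix $v$, and for $A\subset V$ put
\[
F_A(y)=P(X_v=1\mid Y_A=y_A),\qquad F^s_A(y)=P^s(X_v=1\mid Y_A=y_A).
\]

\begin{lemma}\label{lem:transfer}
For all $I,R\subset V$ and $s\in\mathbb R$,
\[
\E|F_R-F_I|\le\E^s|F_R^s-F_I^s|+2\,|\E^sX_v-\E X_v| .
\]
\end{lemma}

\begin{proof}
Suppose that $s\ge0$, so that $e^{s|X|}$ is increasing. By (F2), every increasing function of $Y$ has at least as large a mean under $P^s$ as under $P$. By Strassen's theorem \cite{Strassen}, there is then a coupling of $Y\sim P$ and $Y'\sim P^s$ with $Y\le Y'$.

Applying (F2) conditionally on $Y_A$ gives $F_A\le F_A^s$ pointwise. Also, $F_A^s$ is increasing by (F3). Hence $F_A(Y)\le F_A^s(Y')$, and
\[
\E|F_A^s(Y')-F_A(Y)|=\E^sX_v-\E X_v
\]
for every $A$. Use this for $A=R$ and $A=I$, and apply the triangle inequality. For $s<0$, the same argument gives $Y'\le Y$ and $F^s_A(Y')\le F_A(Y)$.
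\end{proof}

To pass from prediction error to entropy, let $H_2$ be the binary entropy function. Concavity and symmetry give $|H_2(a)-H_2(a')|\le H_2(|a-a'|)$. Moreover $H_2(t)\le t\log(1/t)+t\le2\sqrt t$. By Jensen's inequality, any two $\sigma$-fields $\mathcal F,\mathcal G$ therefore satisfy
\begin{equation}\label{eq:entropy}
H(X_v\mid\mathcal G)-H(X_v\mid\mathcal F)\le2\Big(\E\big|\E[X_v\mid\mathcal F]-\E[X_v\mid\mathcal G]\big|\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:structure}
If $P$ is totally positive and $(\gamma,\chi)$-regular, there are sets $I_v\subset\{1,\dots,v-1\}$ such that
\[
\sum_v|I_v|\le\frac{\chi p}b\qquad\text{and}\qquad\sum_vH(X_v\mid X_{I_v})\le H(X)+(4\sqrt\eta+3\sqrt\gamma)\,p .
\]
\end{lemma}

\begin{proof}
Take $s$ from the definition of regularity, and put $R_v=\{1,\dots,v-1\}$. Under $P^s$, apply Lemma~\ref{lem:junta} to $Y_{R_v}$ and the increasing function $P^s(X_v=1\mid Y_{R_v})$. Let $I_v$ and $B_v$ be the resulting set and sum of covariances. For $w<v$,
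\[
b_w=\Cov^s(X_v,Y_w)=(1-2\eta)\Cov^s(X_v,X_w).
\]
All covariances are nonnegative, so $\sum_vB_v\le\Var^s|X|\le\chi p$. Since $|I_v|\le B_v/b$, the first claim follows.

By \eqref{eq:params}, the bound in Lemma~\ref{lem:junta} equals $2B_v/(\eta L)$. Its average over $v$ is at most $\eta^2$. By Cauchy--Schwarz, the average of the corresponding $L^1$ errors under $P^s$ is at most $\eta$. The differences $\E^sX_v-\E X_v$ all have the same sign by (F2), so their absolute values sum to at most $\gamma p$. Lemma~\ref{lem:transfer} now gives, under $P$,
\[
\frac1p\sum_v\E\big|\E[X_v\mid Y_{R_v}]-\E[X_v\mid Y_{I_v}]\big|\le\eta+2\gamma .
\]
By data processing, \eqref{eq:entropy} and concavity of the square root,
\[
\sum_vH(X_v\mid X_{I_v})\le\sum_vH(X_v\mid Y_{I_v})\le\sum_vH(X_v\mid Y_{R_v})+2p\sqrt{\eta+2\gamma}.
\]
An independent flip cannot lower conditional entropy, so $H(X_v\mid Y_{R_v})\le H(Y_v\mid Y_{R_v})$. The latter terms sum to $H(Y)$, and
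\[
H(Y)\le H(X)+pH_2(\eta)\le H(X)+2p\sqrt\eta .
\]
Finally, $2\sqrt{\eta+2\gamma}\le2\sqrt\eta+3\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $k=\lfloor1/(16\beta^2)\rfloor$ and $\zeta=2^{-k-2}\beta$. By Hoeffding's inequality, if
\[
n\ge\frac1{2\zeta^2}\log\frac{2(2p+1)^{k+2}}\delta ,
\]
then with probability at least $1-\delta$, all probabilities $P(X_A=x)$ with $|A|\le k+2$ are estimated to within $\zeta$. We work on this event. Since $k=\exp\{O(\chi/\varepsilon^6)\}$, the required sample size has the stated form.

\emph{Accuracy of the scores.} Fix $v$, $w$ and $S$ with $|S|\le k$. The score $\bar c_S(w)$ is a sum over the values $x$ of $X_S$. Writing $t_{ij}=P(X_S=x,X_v=i,X_w=j)$, the term for $x$ is
\[
t_{11}-\frac{(t_{10}+t_{11})(t_{01}+t_{11})}{t_{00}+t_{01}+t_{10}+t_{11}},
\]
extended continuously by zero at the origin. Its derivative in $t_{ij}$ is $(i-m_1)(j-m_2)$, where $m_1,m_2\in[0,1]$ are the two conditional means. This has absolute value at most one. Hence $|\hat{\bar c}_S(w)-\bar c_S(w)|\le2^{k+2}\zeta=\beta$.

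\emph{Size of the parent sets.} If $w$ is added to a set $S$ with $|S|\le k$, then $\bar c_S(w)\ge\beta$. The variance of $\E[X_v\mid X_S]$ then increases by
\[
\E\,\frac{\Cov(X_v,X_w\mid X_S)^2}{\Var(X_w\mid X_S)}\ge4\,\bar c_S(w)^2\ge4\beta^2 .
\]
This variance is at most $1/4$, so $|S_v|\le k$. The bounds on the in-degree and the running time follow.

\emph{Quality of the parent sets.} When the loop ends, $\bar c_{S_v}(w)\le3\beta$ for all $w<v$ outside $S_v$. Take $I_v$ from Lemma~\ref{lem:structure}. Conditionally on $X_{S_v}$, apply \eqref{eq:l1} to $\E[X_v\mid X_{S_v\cup I_v}]$, which is an increasing function of $X_{I_v\setminus S_v}$. Averaging over $X_{S_v}$ gives
\[
\E\big|\E[X_v\mid X_{S_v\cup I_v}]-\E[X_v\mid X_{S_v}]\big|\le2\sum_{w\in I_v\setminus S_v}\bar c_{S_v}(w)\le6\beta|I_v| .
\]
The average of the right side over $v$ is at most $6\beta\chi/b=\eta$. Also, $H(X_v\mid X_{S_v\cup I_v})\le H(X_v\mid X_{I_v})$. By \eqref{eq:entropy} and Lemma~\ref{lem:structure},
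\begin{equation}\label{eq:parents}
\sum_vH(X_v\mid X_{S_v})\le H(X)+(6\sqrt\eta+3\sqrt\gamma)\,p .
\end{equation}

\emph{The fitted probabilities.} Let $\pi_v(x)=P(X_v=1\mid X_{S_v}=x)$, and write $t_i=P(X_{S_v}=x,X_v=i)$. Since $(1-\hat\pi_v)\hat t_1=\hat\pi_v\hat t_0$,
\[
(t_0+t_1)\,|\pi_v-\hat\pi_v|=\big|(1-\hat\pi_v)(t_1-\hat t_1)-\hat\pi_v(t_0-\hat t_0)\big|\le\zeta .
\]
Thus $\E|\pi_v-\hat\pi_v|\le2^k\zeta\le\eta^2$, where the expectation is over $X_{S_v}$. Let $\operatorname{kl}$ denote the divergence between two Bernoulli laws. Using $|q_v-\hat\pi_v|\le\eta$ and $q_v(1-q_v)\ge\eta/2$, we get
\[
\E\operatorname{kl}(\pi_v\,\|\,q_v)\le\E\frac{(\pi_v-q_v)^2}{q_v(1-q_v)}\le\frac2\eta\big(2\eta^2+2\E|\pi_v-\hat\pi_v|\big)\le8\eta .
\]
Combining this with \eqref{eq:parents},
\begin{align*}
\KL(P\,\|\,Q)&=\sum_v\big\{H(X_v\mid X_{S_v})+\E\operatorname{kl}(\pi_v\,\|\,q_v)\big\}-H(X)\\
&\le(6\sqrt\eta+8\eta+3\sqrt\gamma)\,p\le(\varepsilon+3\sqrt\gamma)\,p .\qedhere
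\end{align*}
\end{proof}

\section*{Appendix C. Proof of Proposition~\ref{prop:lower}}

On $\{0,1\}^k$, put $\psi(x)=(|x|-k/2)^2/(2k)$, and let $\nu$ be the probability law proportional to $e^\psi$. Since $0\le\psi\le k/8$, we have $\nu(x)\le2^{-k}e^{k/8}\le e^{-k/2}$. Let $a=1/(8k)$. For a function $\xi:\{0,1\}^k\to\{-1,1\}$ with $\xi(\one-x)=-\xi(x)$, define
\[
P_\xi(x)=\nu(x)\{1+a\xi(x)\}.
\]
This is a probability law because $\nu(\one-x)=\nu(x)$. The mixed second differences of $\psi$ equal $1/k$. Those of $\log(1+a\xi)$ are at least $-2\log\{(1+a)/(1-a)\}\ge-1/k$. Hence $P_\xi$ is totally positive.

Under the uniform law, $|X|-k/2$ is sub-Gaussian with variance proxy $k/4$, so $\E_{\rm unif}\,e^{2\psi}\le\sqrt2$. By symmetry, $\psi$ has the same mean under $P_\xi$ and $\nu$. Therefore
\[
\Var_{P_\xi}|X|\le2k\,\E_\nu\psi\le2k\,\E_{\rm unif}\,\psi e^{\psi}\le2k\,\E_{\rm unif}\,e^{2\psi}\le3k .
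\]
Split $V$ into $p/k$ blocks of size $k$. Let $P$ be the product of laws $P_\xi$ on the blocks, with the functions $\xi$ chosen independently and uniformly. Every such $P$ is totally positive and $(0,3)$-regular.

By the chain rule, $\KL(P\,\|\,Q)$ is a sum over blocks of $\E\KL(P_\xi\,\|\,Q')$. Here $Q'$ is the law of the block under $Q$, given a fresh draw from $P$ of the earlier blocks. Fix a block. Condition on the sample, on this fresh draw, on the estimator's randomness and on the functions $\xi$ of the other blocks. This fixes $Q'$.

If neither $x$ nor $\one-x$ occurs in this block of the sample, then $\xi(x)$ is still a uniform sign. For such $x$, we have $\E|P_\xi(x)-Q'(x)|\ge a\nu(x)$. These points have $\nu$-mass at least $1-2ne^{-k/2}\ge1/2$. The expected total variation distance between $P_\xi$ and $Q'$ is thus at least $a/4$. By the inequalities of Pinsker and Jensen, the block contributes at least $a^2/8=1/(512k^2)$ to the expected divergence. Summing over blocks gives the claimed bound on average over $P$, and hence for some $P$. \qed

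\end{document}
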